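# A Short Derivation of the Optimal Activation Functions for Random Features Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Bento determined the Activation Functions (AFs) of least norm among those that minimize a combination of test error and sensitivity in the Random Features Regression (RFR) model. We give a short proof of their characterization, for both of their norms and in all three of their regimes. One substitution expresses every objective through the same rational function, whose partial fractions give the required convexity properties. We use no calculus of variations and no computer algebra. We also correct the original statements for some parameter values at which they fail.

## 1 Introduction

The test error of the RFR model is known exactly in high dimensions (Mei & Montanari, 2022), so one can ask which AF is best for it. Wang & Bento (2023), henceforth WB, answered this question. Their main result comes in five statements. Theorems 7 and 8 find the simplest AF with three prescribed Gaussian moments, and Theorems 9–11 find the best moments.

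The original proofs are long. Theorem 7 takes nine lemmas on an Euler–Lagrange equation. The hardest statement, Theorem 9, is proved separately on each side of the interpolation threshold and splits into fourteen cases. It also rests on sign computations that are left out of the text and accompanied by a Mathematica file.

We prove all five statements without using any lemma of WB. Four facts do the work:

1. In every regime, the objective is built from one rational function with two simple poles.
2. The signs of its residues make its second and fourth derivatives positive. The first property settles two regimes. The second settles the ridgeless regime by Rolle's theorem, on both sides of the threshold at once.
3. Hölder's inequality gives the convexity threshold in closed form, including where WB describe it as a root of a quartic.
4. The two minimal norms follow from Parseval's identity and from $\mathbb E|\sigma'|\ge|\mathbb E\sigma'|$.

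Section 3.3 lists the corrections to the printed statements. Appendix A says which ideas come from earlier work.

### 1.1 Problem set up

The RFR model fits $f(\mathbf x)=\sum_{i\le N}a_i\sigma(\langle\boldsymbol\theta_i,\mathbf x\rangle/\sqrt d)$ to $n$ samples by least squares with penalty $(N\lambda/d)\|\mathbf a\|^2$. Inputs and features are uniform on the sphere of radius $\sqrt d$. We let $d\to\infty$ with $N/d\to\psi_1$ and $n/d\to\psi_2$.

The target has a linear part of magnitude $F_1>0$ and a non-linear part of magnitude $F_\star$, and the noise has variance $\tau^2$. The statements of WB are written in terms of $\rho=F_1^2/(F_\star^2+\tau^2)\in(0,\infty)$. We put $\kappa=1/\rho$.

For $Z\sim\mathcal N(0,1)$, with density $\varphi$, let
$$\mu_0=\mathbb E\sigma(Z),\quad \mu_1=\mathbb E Z\sigma(Z),\quad \mu_2=\mathbb E\sigma(Z)^2,\quad \mu_\star^2=\mu_2-\mu_0^2-\mu_1^2,\quad \zeta=\mu_1/\mu_\star .$$
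The two norms are $\|\sigma\|_1=\mathbb E|\sigma'(Z)|$ and $\|\sigma\|_2=(\mathbb E\sigma'(Z)^2)^{1/2}$. Let $\mathcal E$ be the limiting test error, and let $\mathcal S$ be the limit of the sensitivity $\|\mathbb E\nabla f\|^2$. For a fixed $\alpha\in[0,1)$, the problem is
$$\text{minimize }\|\sigma\|_i\text{ over the minimizers of }L=(1-\alpha)\mathcal E+\alpha\mathcal S.\tag{1}$$

## 2 Background on the asymptotic formulas

The formulas of this section define the objective, for WB and for us. The one for $\mathcal E$ is Theorem 2 of Mei & Montanari (2022). The one for $\mathcal S$ is the expression that WB take from D'Amour et al. (2020, Eq. (19)).

Let $\nu_1,\nu_2$ be the unique analytic maps of the upper half-plane to itself that satisfy $|\nu_j(\xi)|\le\psi_j/\operatorname{Im}\xi$ for large $\operatorname{Im}\xi$, and
$$\nu_j\Big(-\xi-\nu_{3-j}-\frac{\zeta^2\nu_{3-j}}{1-\zeta^2\nu_1\nu_2}\Big)=\psi_j,\qquad j=1,2.\tag{2}$$
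Evaluate them at $\xi=\mathrm i(\psi_1\psi_2\bar\lambda)^{1/2}$, where $\bar\lambda=\lambda/\mu_\star^2$. Put $\chi=\nu_1\nu_2$ and $\omega=\zeta^2\chi$. Then
$$\hat{\mathcal E}:=\frac{\mathcal E-F_\star^2}{F_1^2}=\frac{\mathscr E_1+\kappa\mathscr E_2}{\mathscr E_0},\qquad 
\hat{\mathcal S}:=\frac{\mathcal S}{F_1^2}=\frac{\zeta^2\mathscr D_1}{(1-\omega)\mathscr E_0}-\kappa\frac{\zeta^2\mathscr D_2}{\mathscr E_0}.\tag{3}$$
The published polynomials, with their terms grouped, are
$$\begin{aligned}
\mathscr E_0&=(\chi^2-\psi_1\psi_2)(1-\omega)^3+2\chi\omega(1-\omega)+(\psi_1+\psi_2)\omega^2(1-\omega)+\omega^2(1+\omega),\\
\mathscr E_1&=-\psi_2(1-\omega)(\psi_1+\chi\omega),\\
\mathscr E_2&=-\mathscr E_0-\psi_2(1-\omega)\big(\psi_1(1-\omega)^2-\omega^2\big),\\
\zeta^2\mathscr D_1&=(\chi^2-\psi_1\psi_2)\omega^2(1-\omega)^2-(\psi_1+\psi_2)\omega^2(1-\omega^2)-\omega^2(1+\omega)^2-\chi\omega(1-\omega^2),\\
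\zeta^2\mathscr D_2&=\psi_1\omega^2(1-\omega)+\omega^2(1+\omega)+\chi\omega(1-\omega).
\end{aligned}$$

Three limits of (3) are studied:

- $R_1$ (ridgeless): $\lambda\to0^+$, with $\psi_1\ne\psi_2$.
- $R_2$ (highly overparameterized): $\psi_1\to\infty$, with $\lambda>0$.
- $R_3$ (large sample): $\psi_2\to\infty$, with $\lambda>0$.

As in WB, the limiting formulas are extended by continuity to $\mu_1=0$ and to $\mu_\star=0$. In $R_1$ they depend on the AF only through $\zeta^2$, so constant AFs are excluded there. We write $\mathcal U_{R_i}$ for the set of triples $(\mu_0,\mu_1,\mu_2)$ that minimize $L$ in regime $R_i$.

Throughout,
$$\psi=\min\{\psi_1,\psi_2\},\quad\bar\psi=\max\{\psi_1,\psi_2\},\quad\delta=\bar\psi-\psi,$$
$$m=\min\{1,\psi\},\quad M=\max\{1,\psi\},\quad D=M-m=|1-\psi|.$$

## 3 Main results

Since $L$ depends on $\sigma$ only through its moments, problem (1) splits into the two problems below. Complete proofs are in Appendix C.

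### 3.1 Optimal activation functions for fixed moments

Fix $\mu_0,\mu_1,\mu_2$ with $\mu_\star^2\ge0$. Call $\sigma$ *feasible* if it is locally absolutely continuous and has these moments.

**Theorem 1 (WB, Theorem 7).** *The feasible AFs that minimize $\|\sigma\|_2$ are exactly*
$$\sigma(x)=\mu_0+\mu_1x\pm\frac{\mu_\star}{\sqrt2}(x^2-1).$$

For the other norm, let $c_s(x)=\min\{\max\{x,-s\},s\}$, let $e(s)=\operatorname{erf}(s/\sqrt2)$, and let
$$g(s)=\frac{e(s)^2}{(1-e(s))(s^2+e(s))-2s\varphi(s)}.$$

**Theorem 2 (WB, Theorem 8, corrected).** *Suppose that $\mu_1\ne0$ or $\mu_\star=0$. The feasible AFs that minimize $\|\sigma\|_1$ are exactly the monotone ones, and the minimum is $|\mu_1|$.*

*(a) If $\zeta^2>2/(\pi-2)$, then $g(s)=\zeta^2$ has a unique real solution. It is positive, and $\mu_0+\mu_1c_s/e(s)$ is a minimizer. If $\mu_\star=0$, the same formula gives a minimizer with $s=\infty$.*

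*(b) If $0<\zeta^2\le2/(\pi-2)$, no AF of the form $a+bc_s$ is feasible. There is a minimizer of the form $a+b\max\{x,t\}$.*

*In the remaining case $\mu_1=0<\mu_\star$, the infimum is $0$ and is not attained.*

*Main ideas of the proofs.* Differentiation multiplies the $k$th Hermite coefficient by $\sqrt k$, so the cheapest place for the non-linear mass $\mu_\star^2$ is degree two. For the other norm, the constraints already fix $\mathbb E\sigma'(Z)=\mu_1$.

### 3.2 Optimal moments

We start with $R_1$. Put $c=\psi_2+1+\kappa$ and define the following constants.

| | $\psi_1<\psi_2$ | $\psi_1>\psi_2$ |
|---|---|---|
| $(w,\theta,\eta)$ | $(\alpha,1,0)$ | $(1,\alpha,\kappa)$ |
| $\alpha_L$ | $\psi_2/c$ | $(\psi_2+2\delta)/(c+2\delta)$ |
| $\alpha_C$ | $\psi_2/(c+\delta-m)$ | $(\psi_1-\kappa\delta/D)/(c+2\delta-m)$ |
| $\alpha_R$ | $\psi_2/(c+2\delta-2m)$ | $(\psi_2-2\kappa\delta M/D^2)/(c+2\delta-2m)$ |
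| exception if $\psi=1$ | $\alpha_R=\psi_2/(c+\tfrac32\delta-2)$ | $\alpha_C=\alpha_R=-\infty$ |

With $A_\pm=(1\pm\sqrt\psi)^2+\eta$, let
$$\beta_1=\psi+\frac{16\theta\psi}{(A_-^{1/4}+A_+^{1/4})^4},\quad
\beta_2=\psi+\frac{\theta\psi}{1+\psi+\eta},\quad
\beta_3=\psi+\frac{\theta mD^3}{M(D^2+\eta(M+3m))},$$
where $\beta_3=\psi$ if $\psi=1$.

Let $x_L=-\psi$ and $x_R=m-\psi$. Let $x_1\le x_2\le\cdots$ be the roots in $(x_L,x_R)$, listed with multiplicity, of
$$P(x)=(\psi-u^2)^2\big(\alpha(c+2\delta-2u)-\psi_2\big)+2w\delta\psi\big(\eta u-(1-u)(\psi-u)\big),\qquad u=x+\psi .$$
The notation $x\sqcup y$ asserts that $x$ exists. It stands for $x$ if $y$ does not exist, and otherwise for whichever has the smaller objective (both, in a tie).

**Theorem 3 (WB, Theorem 9, corrected).**
$$\mathcal U_{R_1}=\{(\mu_0,\mu_1,\mu_2):\ \mu_1^2\,x(x+\psi-1)=\mu_\star^2(x+\psi)\},$$
*where $x$ is given by Table 1. A dash marks a case that cannot occur.*

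| | $\beta_1\le\bar\psi$ | $\beta_2<\bar\psi<\beta_1$ | $\beta_3<\bar\psi\le\beta_2$ | $\bar\psi\le\beta_3$ |
|---|---|---|---|---|
| $\alpha<\min\{\alpha_L,\alpha_R\}$ | $x_R$ | $x_R\sqcup x_1$ | $x_R$ | $x_R$ |
| $\alpha_R<\alpha<\alpha_L$ | $x_1$ | $x_1\sqcup x_3$ | $x_1$ | – |
| $\alpha_L<\alpha<\alpha_R,\ \alpha>\alpha_C$ | – | $x_L$ | $x_L$ | $x_L$ |
| $\alpha_L<\alpha<\alpha_R,\ \alpha<\alpha_C$ | – | $x_R$ | $x_R$ | $x_R$ |
| $\alpha>\max\{\alpha_L,\alpha_R\}$ | $x_L$ | $x_L\sqcup x_2$ | $x_L\sqcup x_2$ | $x_L$ |

*Table 1: The optimal $x$. Our second row merges two rows of WB that have the same entries.*

For the other two regimes and $\eta\ge0$, let
$$p_\eta(x)=\alpha\big(4\psi-(1+x)^2\big)^2-4\psi(1-x)(2\psi-1-x)+8\eta\psi(1+x),$$
and consider the equation
$$\mu_1^2(1-x)(2\psi-1-x)=2(\mu_\star^2+\lambda\psi)(1+x).\tag{4}$$

**Theorem 4 (WB, Theorem 10).** *In $R_2$, the polynomial $p_\kappa$ has a unique root $x\in(-1,2m-1)$, and $\mathcal U_{R_2}$ is the set of solutions of (4).*

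**Theorem 5 (WB, Theorem 11).** *In $R_3$, suppose that $\alpha=0$, or that $\psi_1=1$ and $\alpha\le\frac14$. Then $\inf L$ is not attained, and it is approached with $\mu_\star=0$ and $\mu_1\to\infty$.*

*In all other cases, $p_0$ has a unique root $x\in(-1,2m-1)$, and $\mathcal U_{R_3}$ is the set of solutions of (4) with $\mu_\star=0$. For $\psi_1=1$ and $\alpha>\frac14$, this gives $\mu_1^2=\lambda(\sqrt\alpha+3\alpha-4\alpha^2)/(4\alpha-1)^2$.*

*Main ideas of the proofs.* We describe an AF by the root $u\in[0,m]$ of
$$\mu_1^2(1-u)(\psi-u)=(\mu_\star^2+\lambda\psi)\,u,\tag{5}$$
where $\lambda=0$ in $R_1$. The left side minus the right side is strictly decreasing on $[0,m]$, non-negative at $0$ and non-positive at $m$. So this root exists and is unique.

Apart from a non-negative term in $R_3$, each objective is a polynomial in $u$ of degree at most two plus a multiple of
$$G_\eta(u)=\frac{\psi(1-u)^2+\eta u^2}{\psi-u^2}=-(\psi+\eta)+\frac{\sqrt\psi}2\left(\frac{A_-}{\sqrt\psi-u}+\frac{A_+}{\sqrt\psi+u}\right).\tag{6}$$
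The two expressions agree because they have the same residues and the same limit at infinity. The second shows that $G_\eta''$ and $G_\eta''''$ are positive.

### 3.3 Observations

**Observation 1.** Three corrections to the statements of WB are necessary.

- Their Theorem 8 proposes a symmetric saturated linear AF for all moments. By Theorem 2, no such AF is feasible when $\zeta^2\le2/(\pi-2)$.
- For $\psi_1<\psi_2$, their printed $\alpha_C$ has an extra $1$ in its denominator. The formula for $L(x_L)-L(x_R)$ in their proof gives our value.
- For $\psi_1=1<\psi_2$, their $\alpha_R$ lacks the exception given above. Take $\psi_2=9$, $\rho=1$ and $\alpha=2/5$. Their value $\alpha_R=9/25$ selects $x_1$. The correct value is $3/7$, the objective has negative derivative throughout, and $x_1$ does not exist.

Smaller differences are recorded in Appendix B.

**Observation 2.** In $R_2$, the solutions of (1) are linear for both norms. Indeed, (4) can be solved for $\mu_1^2$ for every $\mu_\star\ge0$, and $|\mu_1|$ is smallest exactly when $\mu_\star=0$. Both norms are at least $|\mu_1|$, with equality for linear AFs. This corrects the remark that follows Theorem 10 in WB.

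## 4 Conclusion and future work

The characterization of optimal AFs follows from Gaussian integration by parts and the partial fractions (6). Formula (9) below holds for all finite $\psi_1,\psi_2$ and all $\lambda>0$. It may help in optimizing the AF outside the three regimes, which we have not attempted.

## Appendix A: More on related work

The closest work is WB, and we know of no other proof of their full result. We keep their two-step strategy, and in each regime their variable $x$ is an affine function of $u$. Combining endpoint slopes with the convexity of $L''$ is also their idea. What we add is the common form (6), which removes their sign computations, together with the Hölder bound and the count of zeros.

The argument for Theorem 1 is classical. Chernoff (1981) used the Hermite expansion to bound a variance. The inequality we need is the first-order Gaussian case of Afendras & Papadatos (2014), who also give its equality case. We reprove it and claim only its application here. Demir & Doğan (2023) use the same quadratic, and a two-slope AF, to match prescribed moments.

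Variables like $u$ and $t$ below are standard in ridge regression, where they measure degrees of freedom. Atanasov et al. (2024) use such variables to recover the RFR test error, and $u$ itself appears in D'Amour et al. (2020). The function $G_\kappa$ is a form of the risk of isotropic ridge regression (see Hastie et al., 2022).

## Appendix B: Details regarding the statements of WB

This appendix matches our notation with that of WB. The proofs do not depend on it.

**Objectives.** WB write their Theorems 1–6 in terms of the negative root of $k\omega^2+(\psi\zeta^2-\zeta^2-k)\omega-\psi\zeta^2$, where $k=1+\bar\lambda\psi$. Under $\omega=-u/(1-u)$, this equation becomes (5), and $\psi(1-\omega)^2-\omega^2=(\psi-u^2)/(1-u)^2$. Their formulas then become those of Lemma 1.

**Polynomials.** For $u=x+\psi$ we have $(1-u)(\psi-u)=x(x+\psi-1)$ and
$$(\psi-u^2)^2=x^4+4\psi x^3+2\psi(3\psi-1)x^2+4\psi^2(\psi-1)x+\psi^2(\psi-1)^2.$$
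Hence the polynomial in their Theorem 9 is $-\rho P$ if $1\ne\psi_1<\psi_2$, is $\rho P/x^2$ if $1=\psi_1<\psi_2$, and is $\rho P$ if $\psi_1>\psi_2$. The polynomials in their Theorems 10 and 11 are $p_\kappa$ and $p_0$. In the interval of their Theorem 11, $\psi_2$ should read $\psi_1$. Unlike WB, we allow for ties and for multiple roots.

**Rows.** WB label their rows by events $E_1$ and $E_2$. These are $\alpha<\alpha_R$ and $\alpha>\alpha_R$, unless $\psi_1>\psi_2\ne1$. In that case the events also involve the constants
$$A=\psi+\frac{mD^2}{2\kappa},\qquad B=\psi+\frac{(2m-1-\kappa)D^2}{2(D^2+\kappa M)}.$$
We have $\psi_1>A\iff\alpha_R<0$ and $\psi_1<B\iff\alpha_R>1$. So $E_1$ still implies $\alpha<\alpha_R$, and $E_2$ still implies $\alpha>\alpha_R$.

**Columns.** For $\psi_1<\psi_2$, our $\beta_1$ equals $\psi+4\psi(\sqrt M-\sqrt D)^2/m^2$, which expands to their formula.

For $\psi_1>\psi_2$, their proof defines $\beta_1=\psi+2\alpha/\min_{[0,m]}G_\kappa''$, and their statement encodes this number by a quartic. It equals our $\beta_1$, because the bound in Lemma 2(a) is attained where $(\sqrt\psi-u)/(\sqrt\psi+u)=(A_-/A_+)^{1/4}$. This point lies in $(0,\sqrt\psi)$. If $\psi\ne1$ it lies below $m$, since $G_\kappa''$ is strictly convex and $G_\kappa''(0)\le G_\kappa''(m)$.

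Finally, for $\psi_2<\min\{1,\psi_1\}$, their printed $\beta_3$ has $\psi+3$ in place of $M+3m$, so it is at most ours. Table 1 holds with either value, since the proof of its third column uses only $\bar\psi\le\beta_2$.

## Appendix C: Proofs

### C.1 Proof of Theorem 1

Let $\sigma$ be feasible, and let $q$ be a polynomial with $\mathbb E|\sigma'q|<\infty$. Both $\sigma q\varphi$ and its derivative are integrable on $\mathbb R$, so the derivative integrates to zero. That is,
$$\mathbb E[\sigma'q]=\mathbb E[\sigma\,(Zq-q')].\tag{7}$$

The normalized Hermite polynomials $h_0=1$, $h_1=x$, $h_2=(x^2-1)/\sqrt2,\dots$ form an orthonormal basis of $L^2(\varphi)$. They satisfy $xh_{k-1}-h_{k-1}'=\sqrt k\,h_k$.

Put $\gamma_k=\mathbb E[\sigma h_k]$. Feasibility says that $\gamma_0=\mu_0$, $\gamma_1=\mu_1$ and $\sum_{k\ge2}\gamma_k^2=\mu_\star^2$. If $\|\sigma\|_2<\infty$, then (7) gives $\mathbb E[\sigma'h_{k-1}]=\sqrt k\,\gamma_k$. By Parseval's identity,
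$$\|\sigma\|_2^2=\sum_{k\ge1}k\gamma_k^2=\mu_1^2+2\mu_\star^2+\sum_{k\ge3}(k-2)\gamma_k^2 .$$
This is minimal exactly when $\gamma_k=0$ for all $k\ge3$, and then $\gamma_2=\pm\mu_\star$. ∎

### C.2 Proof of Theorem 2

By (7) with $q=1$, a feasible AF of finite norm satisfies
$$\|\sigma\|_1\ge|\mathbb E\sigma'|=|\mu_1|,$$
with equality if and only if $\sigma$ is monotone. It remains to exhibit monotone feasible AFs.

If $\mu_\star=0$, take $\mu_0+\mu_1x$. Now let $\mu_1,\mu_\star\neq0$. For a non-constant monotone $f$, some $a+bf$ is feasible if and only if
$$T(f):=\frac{\operatorname{Var}f(Z)}{(\mathbb EZf(Z))^2}=1+\zeta^{-2}.$$

**Saturated linear AFs.** For $s>0$ we have $\mathbb Ec_s=0$, $\mathbb EZc_s=e(s)$, and
$$\mathbb Ec_s^2=W(s):=e(s)-2s\varphi(s)+s^2(1-e(s)).$$
Thus $T(c_s)=W(s)/e(s)^2=1+1/g(s)$. This tends to $1$ as $s\to\infty$. It tends to $\pi/2$ as $s\to0$, because $W(s)\sim s^2$ and $e(s)\sim s\sqrt{2/\pi}$.

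To see that $T(c_s)$ is strictly decreasing, let $0<s<t$ and $f=e(t)c_s/e(s)$. Concavity of $e$ on $[0,\infty)$ gives $|f|\le t$. Since $c_t(x)$ is the point of $[-t,t]$ nearest to $x$, and $f\ne c_t$, we get $\mathbb E(Z-c_t)^2<\mathbb E(Z-f)^2$. As $\mathbb EZf=\mathbb EZc_t$, this says that $T(c_t)<T(f)=T(c_s)$.

So $g$ maps $(0,\infty)$ bijectively onto $(2/(\pi-2),\infty)$. No $s<0$ gives a value in this range. Indeed, $W(0)=0$ and $W'=2s(1-e)$, so $W(s)\ge s^2\ge\frac\pi2e(s)^2$ for $s<0$. Since $c_s$ is constant for $s\le0$, this proves (a) and the first claim of (b).

**Shifted ReLUs.** Let $f_t=\max\{x,t\}$ and $Q(t)=\mathbb P(Z>t)=\mathbb EZf_t$. Then $T(f_t)$ is continuous in $t$ and tends to $1$ as $t\to-\infty$. A variance is half the mean squared difference of two independent copies, so
$$T(f_t)\ge\frac{(1-Q(t))\,Q(t+1)}{Q(t)^2}.$$
The right side tends to infinity as $t\to\infty$, because $\log Q(t)\sim-t^2/2$. Hence $T(f_t)$ takes every value in $(1,\infty)$, which proves (b).

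**The case $\mu_1=0<\mu_\star$.** The even function $\max\{|x|,t\}$, with $t>0$, has norm $2Q(t)$ and variance at least $2(1-2Q(t))Q(t+1)$. Shift and scale it to be feasible. The resulting norm tends to $0$ as $t\to\infty$. An AF of norm $0$ is constant, and so it is not feasible. ∎

### C.3 The objective in the variable $u$

**Lemma 1.** *With $u$ as in (5), the limits of (3) are as follows.*

| Regime | $\hat{\mathcal E}$ | $\hat{\mathcal S}$ |
|---|---|---|
| $R_1$, $\psi_1<\psi_2$ | $(\psi_2(1-u)+\kappa\psi)/\delta$ | $G_0+2u-1+u(1+\kappa-u)/\delta$ |
| $R_1$, $\psi_1>\psi_2$ | $G_\kappa+(\psi_2(1-u)+\kappa\psi)/\delta$ | $G_\kappa+2u-1+u(1+\kappa-u)/\delta$ |
| $R_2$ | $G_\kappa$ | $G_\kappa+2u-1$ |
| $R_3$ | $G_0+J$ | $G_0+2u-1$ |

*Here*
$$J=\frac{\mu_\star^2}{\mu_\star^2+\lambda\psi}\cdot\frac{u(1-u)(\psi-u)}{\psi-u^2}.$$

*Proof.* By continuity we may assume $\mu_1,\mu_\star\ne0$. The maps $\xi\mapsto-\overline{\nu_j(-\bar\xi)}$ satisfy the conditions that define the $\nu_j$. Hence $\nu_j$ is purely imaginary on the imaginary axis, and $\chi<0$.

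Before taking any limit, define $u=\omega/(\omega-1)\in(0,1)$ and $t=u-\chi>u$. Equation (2) reads $\psi_j-t=-\xi\nu_j$, and the right side is positive. So $t<\psi$. The identity $\omega=\zeta^2\chi$ and the product of the two equations (2) give
$$\zeta^2(t-u)(1-u)=u,\qquad(1-t/\psi_1)(1-t/\psi_2)=\bar\lambda(t-u).\tag{8}$$

Put $\Pi=\psi_1\psi_2-t^2$ and $\Sigma=\psi_1+\psi_2-2t$. In the polynomials of Section 2, substitute $\chi=u-t$ and
$$(\omega,\ 1-\omega,\ 1+\omega)=(-u,\ 1,\ 1-2u)/(1-u).$$
This gives
$$\begin{aligned}
(1-u)^3\mathscr E_0&=(u^2-2ut-\Pi)+2(t-u)u(1-u)+(\Sigma+2t+1-2u)u^2\\
&=-(\Pi-\Sigma u^2),\\
(1-u)^3\mathscr E_1&=-\psi_2(1-u)\big(\psi_1(1-u)+(t-u)u\big),\\
(1-u)^3(\mathscr E_0+\mathscr E_2)&=-\psi_2(\psi_1-u^2),\\
(1-u)^4\zeta^2\mathscr D_1&=(u^2-2ut-\Pi)u^2-(1-2u)\big[(\Sigma+2t+1-2u)u^2+(t-u)u(1-u)\big]\\
&=-u(1-u)(t-u^2)-u^2\big(\Pi+\Sigma(1-2u)\big),\\
(1-u)^3\zeta^2\mathscr D_2&=(\psi_1+1-2u)u^2+(t-u)u(1-u)\\
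&=u(t-u^2)+(\psi_1-t)u^2 .
\end{aligned}$$
Therefore
$$\begin{aligned}
\hat{\mathcal E}&=\psi_2\,\frac{(1-u)\big(\psi_1(1-u)+(t-u)u\big)+\kappa(\psi_1-u^2)}{\Pi-\Sigma u^2}-\kappa,\\
\hat{\mathcal S}&=\frac{u(t-u^2)(1+\kappa-u)+u^2\big(\Pi+\Sigma(1-2u)+\kappa(\psi_1-t)\big)}{\Pi-\Sigma u^2}.
\end{aligned}\tag{9}$$

Now take the limits. In each regime, (8) shows that every limit point of the bounded pair $(u,t)$ satisfies $\psi-t=\bar\lambda\psi(t-u)$. Equivalently, $t-u=(\psi-u)/(1+\bar\lambda\psi)$. The first equation of (8) then becomes (5). So $(u,t)$ converges, and the limit of $u$ is the root of (5), which lies in $(0,m)$.

In $R_2$ and $R_3$, divide the numerators and denominators in (9) by $\bar\psi$, and use $\Pi/\bar\psi\to\psi$ and $\Sigma/\bar\psi\to1$.

In $R_1$ the limits are $t=\psi$, $\Pi=\psi\delta$ and $\Sigma=\delta$. Moreover,
$$\psi_1(1-u)+(\psi-u)u=(\psi-u^2)+(\psi_1-\psi)(1-u),$$
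where $\psi_1-\psi$ is $0$ or $\delta$.

In every case the table now follows from the identity
$$\frac{u^2(\psi+1-2u+\eta)}{\psi-u^2}=G_\eta(u)+2u-1.\qquad∎$$

**Lemma 2.** *Let $\eta\ge0$ and $G=G_\eta$.*

*(a) On $[0,m)$ we have $G''''>0$ and $G''\ge(A_-^{1/4}+A_+^{1/4})^4/(8\psi)>0$.*

*(b) $G(0)=1$, $G'(0)=-2$ and $G''(0)=2(1+\psi+\eta)/\psi$.*

*(c) If $\psi\ne1$, then*
$$G(m)=1-m+\frac{\eta m}D,\qquad G'(m)=\frac{2\eta M}{D^2},\qquad G''(m)=\frac{2M(D^2+\eta(M+3m))}{mD^3}\ge G''(0).$$

*(d) If $\psi=1$, then $G_0=(1-u)/(1+u)$, so $G_0(1)=0$ and $G_0'(1)=-\frac12$. If $\psi=1$ and $\eta>0$, then $G$ and $G'$ tend to $+\infty$ as $u\to1$.*

*Proof.* Put $y_\pm=\sqrt\psi\pm u>0$. By (6),
$$G''=\sqrt\psi\sum_\pm A_\pm y_\pm^{-3},\qquad G''''=12\sqrt\psi\sum_\pm A_\pm y_\pm^{-5},$$
where $A_-\ge0$ and $A_+>0$. Hölder's inequality gives $(\sum A_\pm^{1/4})^4\le(\sum A_\pm y_\pm^{-3})(\sum y_\pm)^3$. Since $\sum y_\pm=2\sqrt\psi$, this proves (a).

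For the remaining claims, evaluate (6), its derivative
$$G'(u)=2\psi\,\frac{\eta u-(1-u)(\psi-u)}{(\psi-u^2)^2},\tag{10}$$
and the derivative of (10). At $u=m$, use $\psi=mM$, $(1-u)(\psi-u)=(m-u)(M-u)$ and $\psi-m^2=mD$. The inequality in (c) holds because $M^2/D\ge M+m=1+\psi$ and $M^2(M+3m)\ge D^3$. ∎

### C.4 Proof of Theorem 3

In $R_1$ the variable $u$ ranges over all of $[0,m]$. With $u=x+\psi$, equation (5) is the equation in the theorem. By Lemma 1, $L/F_1^2$ equals a constant plus
$$\ell(u)=wG_\eta(u)+\frac u\delta\big(\alpha(c+2\delta-u)-\psi_2\big).$$
By (10), $P(x)=\delta(\psi-u^2)^2\ell'(u)$. So the zeros of $\ell'$ in $(0,m)$ are the points $u_k=x_k+\psi$.

If $w=0$, then $\alpha=0$ and $\psi_1<\psi_2$. We are in the first row, $\ell'<0$, and the minimizer is $x_R$, as claimed. Assume from now on that $w>0$.

**The rows.** Lemma 2 gives
$$\begin{aligned}
\delta\,\ell'(0)&=-2w\delta+\alpha(c+2\delta)-\psi_2,\\
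\delta\,\ell'(m)&=w\delta\,G_\eta'(m)+\alpha(c+2\delta-2m)-\psi_2,\\
\delta\,(\ell(m)-\ell(0))/m&=w\delta\,(G_\eta(m)-1)/m+\alpha(c+2\delta-m)-\psi_2 .
\end{aligned}$$
Insert the values from Lemma 2(c,d), and note that $c>2m$. The three quantities have the signs of $\alpha-\alpha_L$, $\alpha-\alpha_R$ and $\alpha-\alpha_C$, respectively. If $\psi_2=1<\psi_1$, the last two are $+\infty$.

**Counting zeros.** Since $\ell''''=wG_\eta''''>0$, Rolle's theorem allows $\ell'$ at most three zeros, counted with multiplicity. If there are three, then $\ell'(0)<0$. Indeed, the strictly convex function $\ell''$ then has two zeros in $[u_1,u_3]$, so it is positive on $[0,u_1)$.

At an interior minimizer, $\ell'$ passes from negative to positive. Such a point is therefore $u_1$ or $u_3$ if $\ell'(0)<0$, and it is $u_2$ if $\ell'(0)>0$. The endpoint slopes fix the parity of the number of zeros, and they show which endpoints can be minimizers.

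| Signs of $\ell'(0),\ell'(m)$ | Number of zeros | Possible minimizers |
|---|---|---|
| $-,-$ | 0 or 2 | $m,\ u_1$ |
| $-,+$ | 1 or 3 | $u_1,\ u_3$ |
| $+,-$ | 1 | $0,\ m$ |
| $+,+$ | 0 or 2 | $0,\ u_2$ |

In the case $(+,-)$, the sign of $\alpha-\alpha_C$ decides between the endpoints. This proves the entries of the second column of Table 1, for every value of $\bar\psi$.

**The other columns.** Since $\alpha=w\theta$, we have $\ell''=w(G_\eta''-2\theta/\delta)$. This function is strictly convex, so Lemma 2 gives the following.

- If $\bar\psi\ge\beta_1$, then $\ell''\ge0$, and $\ell'$ is strictly increasing. The case $(+,-)$ cannot occur. The other three cases give $x_R$, $x_1$ and $x_L$.
- If $\bar\psi\le\beta_2$, then $\ell''(0)\le0$, so $\ell'$ first decreases and then increases (either part may be empty). It has no zero in the case $(-,-)$ and one zero in the case $(-,+)$. These cases give $x_R$ and $x_1$, and the other entries are those of the second column.
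- If $\bar\psi\le\beta_3$, then $\psi\ne1$ and $\ell''(0)\le\ell''(m)\le0$, so $\ell'$ is strictly decreasing. The case $(-,+)$ cannot occur, and there is no interior minimizer.

These are the first, third and fourth columns. ∎

### C.5 Proof of Theorems 4 and 5

Since $\lambda>0$, the root of (5) ranges over $[0,m)$. Every value in this interval is reached with $\mu_\star=0$. With $x=2u-1$, equation (5) becomes (4).

Let $K_\eta=G_\eta+2\alpha u$. By Lemma 2, $K_\eta$ is strictly convex and $K_\eta'(0)=-2(1-\alpha)<0$. By (10),
$$p_\eta(x)=8(\psi-u^2)^2K_\eta'(u).$$
If $K_\eta'(m)>0$, then $p_\eta$ has a unique root in $(-1,2m-1)$, and this root gives the unique minimizer of $K_\eta$. Otherwise $K_\eta$ is strictly decreasing on $[0,m)$.

In $R_2$, Lemma 1 shows that $L/F_1^2$ is a constant plus $K_\kappa$. Lemma 2(c,d) gives $K_\kappa'(m)>0$. This proves Theorem 4.

In $R_3$, $L/F_1^2$ is a constant plus $K_0+(1-\alpha)J$. We have $J\ge0$, and for $u\in(0,m)$ equality holds exactly when $\mu_\star=0$. Also, $K_0'(m)$ equals $2\alpha$ if $\psi_1\ne1$, and $2\alpha-\frac12$ if $\psi_1=1$.

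If $K_0'(m)>0$, then $L$ is minimal exactly when $\mu_\star=0$ and $x$ is the root of $p_0$. Otherwise the infimum is not attained. It is approached with $\mu_\star=0$ and $u\to m$, which by (5) means $\mu_1^2\to\infty$.

Finally, let $\psi_1=1$ and $\alpha>\frac14$. Then $K_0'=2\alpha-2/(1+u)^2$ vanishes at $u=\alpha^{-1/2}-1$, and (5) gives
$$\mu_1^2=\frac{\lambda u}{(1-u)^2}=\frac{\lambda\sqrt\alpha\,(1-\sqrt\alpha)}{(2\sqrt\alpha-1)^2}=\frac{\lambda(\sqrt\alpha+3\alpha-4\alpha^2)}{(4\alpha-1)^2}.\qquad∎$$
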